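# Existence and Uniqueness of Equilibria in Linear-Threshold Networks: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-threshold network with weight matrix $\mathbf W$ has exactly one equilibrium for every constant input if and only if all principal minors of $\mathbf I-\mathbf W$ are positive. Nozari and Cortés derive this theorem from Brouwer's fixed point theorem, the theory of piecewise-affine bijections, and the P-matrix theorem of linear complementarity. We give a short, self-contained proof that uses only determinants and the pigeonhole principle. The output of a node is the second smallest of three numbers: zero, its net input, and its saturation level. The standard uniqueness argument works equally well for the smallest and the largest of these numbers, and existence then follows by counting. One proof covers every weight matrix and any mixture of bounded and unbounded nodes.

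## I. Introduction

Linear-threshold networks describe neuronal populations whose firing rates respond linearly to their input between a threshold and a possible saturation level. For an external input to prescribe the steady activity of such a network, each input should correspond to exactly one equilibrium. Nozari and Cortés [1, Thm IV.1] show that this *existence and uniqueness of equilibria* (EUE) holds precisely when $\mathbf I-\mathbf W$ is a P-matrix. Their study of stability and selective inhibition builds on this theorem. Our goal is to prove it by the most elementary means we can.

### Literature Review

According to [1], the criterion was first asserted for inhibitory networks in [2]. The proof in [1] has two cases, and both invoke a genericity assumption on $\mathbf W$. For bounded networks, it uses Brouwer's theorem and results of Kuhn and Löwen [3] on coherently oriented maps. For unbounded networks, it reduces the claim to the P-matrix theorem for the linear complementarity problem (LCP) [4], [5]. A textbook proof of the latter is given in [6, Thm 3.3.7], and a constructive approach in [7].

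Uniqueness has a well-known short proof, in which one subtracts two equilibrium equations and collects the secant slopes in a diagonal matrix. This device appears in circuit theory [8], in neural networks [9], [10], and in the study of algebraic loops with saturation [11]. Existence is the harder part. For instance, the recent proof in [10, Prop. IV.2] still obtains it from Brouwer's theorem.

The closest antecedents of our existence proof are combinatorial. The candidate solutions of a P-matrix LCP form a unique sink orientation of a cube [12], and the outmap of such an orientation is a bijection [13]. The analogous statement for grids is [14, Thm 2.14], and violations of the unique sink property serve in [15] as certificates that a matrix is not a P-matrix. Steiger and Zhao [16] show by induction that generalized ham-sandwich cuts of well-separated point sets are unique, and then deduce their existence from the pigeonhole principle. These subjects are linked in [17], [18].

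### Statement of Contributions

Our contribution is a simpler proof of a known theorem. We write the activation function as an order statistic of its own affine pieces. A single secant computation then yields uniqueness and, by counting, existence. The argument needs no topology, optimization, pivoting, or induction on the network size. It also dispenses with the genericity assumption of [1] and treats bounded and unbounded nodes together.

The secant computation, the matrix lemma below, and the general strategy of counting unique objects are due to the works above. The necessity proof adapts the classical splitting of a vector into positive and negative parts [6]. We prove everything that we use.

## II. Preliminaries

### Notation

For $y\in\mathbb R$ and $m\in(0,\infty]$, let $[y]_0^m=\min\{\max\{y,0\},m\}$, $y^+=\max\{y,0\}$, and $y^-=\max\{-y,0\}$. These operations and the absolute value act on vectors componentwise. We write $\mathcal D$ for the cube of $n\times n$ diagonal matrices with diagonal entries in $[0,1]$.

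### Matrix Analysis

We write $\mathbf A\in\mathcal P$, and call $\mathbf A$ a *P-matrix*, when every principal minor of $\mathbf A$ is positive. We need one standard fact about this class.

**Lemma II.1 (P-matrices and diagonal gains).** *Let $\mathbf W\in\mathbb R^{n\times n}$. Then $\mathbf I-\mathbf W\in\mathcal P$ if and only if $\mathbf I-\mathbf D\mathbf W$ is nonsingular for all $\mathbf D\in\mathcal D$.*

*Proof.* The function $p(\mathbf D)=\det(\mathbf I-\mathbf D\mathbf W)$ is affine in each $D_{ii}$, because $D_{ii}$ enters only row $i$. Its values at the vertices of $\mathcal D$ are $p(\mathbf 0)=1$ and the principal minors of $\mathbf I-\mathbf W$.

If these values are all positive, then $p>0$ on $\mathcal D$, since the entries $D_{ii}$ can be moved one at a time to $0$ or $1$ without increasing $p$. Otherwise, some edge of the cube joins a vertex where $p>0$ to one where $p\le0$. Being affine on that edge, $p$ has a zero there. ∎

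## III. Problem Formulation

We study the network

$$
\tau\dot{\mathbf x}=-\mathbf x+[\mathbf W\mathbf x+\mathbf d]_{\mathbf 0}^{\mathbf m},\tag{1}
$$

with time constant $\tau>0$, weights $\mathbf W\in\mathbb R^{n\times n}$, constant input $\mathbf d\in\mathbb R^n$, and saturation levels $\mathbf m\in(0,\infty]^n$. In [1], the $m_i$ are either all finite or all infinite. The equilibria of (1) are the solutions of

$$
\mathbf x=[\mathbf W\mathbf x+\mathbf d]_{\mathbf 0}^{\mathbf m},\tag{2}
$$

and they automatically satisfy $\mathbf 0\le\mathbf x\le\mathbf m$. The problem is to determine the matrices $\mathbf W$ for which (2) has exactly one solution for every $\mathbf d$.

## IV. Equilibria of Single-Layer Networks

### A. Activation as an Order Statistic

A node with net input $y$ is inactive, linear, or saturated. We list the three corresponding outputs as

$$
L_i(y)=(0,\;y,\;m_i),
$$

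omitting the last entry if $m_i=\infty$. Let $k_i\in\{2,3\}$ be the length of this list. Sorted in nondecreasing order, its entries are

$$
g_{i,1}(y)=\min\{y,0\},\qquad g_{i,2}(y)=[y]_0^{m_i},\qquad g_{i,3}(y)=\max\{y,m_i\},\tag{3}
$$

again with the last omitted if $m_i=\infty$. The second function in (3) is the activation function, and *every* function in (3) has all its secant slopes in $[0,1]$.

The finite set

$$
K=\{1,\dots,k_1\}\times\dots\times\{1,\dots,k_n\}
$$

therefore describes a choice of one entry per node in two ways. A *mode* $\boldsymbol\sigma\in K$ gives the positions of the chosen entries before sorting. A *rank vector* $\mathbf r\in K$ gives their positions after sorting.

### B. Existence and Uniqueness of Equilibria

**Theorem IV.1 (EUE).** *Let $\mathbf W\in\mathbb R^{n\times n}$ and $\mathbf m\in(0,\infty]^n$. The network (1) has exactly one equilibrium for every $\mathbf d\in\mathbb R^n$ if and only if $\mathbf I-\mathbf W\in\mathcal P$. If $\mathbf I-\mathbf W\notin\mathcal P$, then some $\mathbf d$ gives at least two equilibria.*

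*Proof.* Suppose first that $\mathbf I-\mathbf W\in\mathcal P$, and fix $\mathbf d$. For $\mathbf r\in K$, consider the system

$$
x_i=g_{i,r_i}\big((\mathbf W\mathbf x+\mathbf d)_i\big),\qquad i=1,\dots,n.\tag{4}
$$

The equilibrium equation (2) is the case $\mathbf r=(2,\dots,2)$.

*Uniqueness.* Let $\mathbf x$ and $\mathbf x'$ solve (4) for the same $\mathbf r$. Since the secant slopes lie in $[0,1]$, subtraction gives $\mathbf x-\mathbf x'=\mathbf D\mathbf W(\mathbf x-\mathbf x')$ for some $\mathbf D\in\mathcal D$. By Lemma II.1, $\mathbf x=\mathbf x'$.

*Existence.* For each mode $\boldsymbol\sigma\in K$, the system

$$
x_i=\text{entry number }\sigma_i\text{ of }L_i\big((\mathbf W\mathbf x+\mathbf d)_i\big),\qquad i=1,\dots,n,\tag{5}
$$

is linear. Its matrix is $\mathbf I-\boldsymbol\Sigma\mathbf W$, where $\boldsymbol\Sigma\in\mathcal D$ has $\Sigma_{ii}=1$ if $\sigma_i=2$ and $\Sigma_{ii}=0$ otherwise. By Lemma II.1, it has a solution $\mathbf x_{\boldsymbol\sigma}$.

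Sort each list $L_i((\mathbf W\mathbf x_{\boldsymbol\sigma}+\mathbf d)_i)$, keeping equal entries in their original order. Let $r_i(\boldsymbol\sigma)$ be the position to which entry number $\sigma_i$ moves. Then $\mathbf x_{\boldsymbol\sigma}$ solves (4) with $\mathbf r=\mathbf r(\boldsymbol\sigma)$.

If $\mathbf r(\boldsymbol\sigma)=\mathbf r(\boldsymbol\sigma')$, then $\mathbf x_{\boldsymbol\sigma}=\mathbf x_{\boldsymbol\sigma'}$ by uniqueness, so the two modes produce the same lists. The permutation that sorts list $i$ sends $\sigma_i$ and $\sigma_i'$ to the same position, so $\boldsymbol\sigma=\boldsymbol\sigma'$. Thus $\boldsymbol\sigma\mapsto\mathbf r(\boldsymbol\sigma)$ is an injection of the finite set $K$ into itself, and hence a bijection. In particular, some mode has $\mathbf r(\boldsymbol\sigma)=(2,\dots,2)$, and its $\mathbf x_{\boldsymbol\sigma}$ is an equilibrium.

*Necessity.* Suppose now that $\mathbf I-\mathbf W\notin\mathcal P$. By Lemma II.1, there are $\mathbf D\in\mathcal D$ and $\mathbf v\ne\mathbf 0$ with $\mathbf v=\mathbf D\mathbf W\mathbf v$. Scale $\mathbf v$ so that $|\mathbf v|\le\mathbf m$, and set

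$$
\mathbf u=\mathbf W\mathbf v,\qquad \mathbf y=|\mathbf v|-\mathbf u^-,\qquad \mathbf y'=|\mathbf v|-\mathbf u^+.
$$

Since $v_i=D_{ii}u_i$, each $i$ falls under one of two cases:

- $0\le v_i\le u_i$, so that $y_i=|v_i|$ and $y_i'\le0$;
- $u_i\le v_i\le0$, so that $y_i\le0$ and $y_i'=|v_i|$.

Hence $[\mathbf y]_{\mathbf 0}^{\mathbf m}=\mathbf v^+$ and $[\mathbf y']_{\mathbf 0}^{\mathbf m}=\mathbf v^-$. Moreover, $\mathbf y-\mathbf y'=\mathbf u=\mathbf W\mathbf v^+-\mathbf W\mathbf v^-$, so we may define

$$
\mathbf d=\mathbf y-\mathbf W\mathbf v^+=\mathbf y'-\mathbf W\mathbf v^-.
$$

For this input, both $\mathbf v^+$ and $\mathbf v^-$ solve (2). They are distinct because $\mathbf v\neq\mathbf 0$. ∎

The following example shows the count at work, including a case with ties.

**Example IV.2 (A single node).** Take $n=1$, $W=1/2$, and $m=1$. For $d=1$, the three modes give:

| Mode | $x_\sigma$ | List, chosen entry underlined | Rank |
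|---|---|---|---|
| inactive | $0$ | $(\underline0,\,1,\,1)$ | 1 |
| linear | $2$ | $(0,\,\underline2,\,1)$ | 3 |
| saturated | $1$ | $(0,\,3/2,\,\underline1)$ | 2 |

Each rank occurs once, and rank 2 identifies the equilibrium $x=1$. For $d=0$, the inactive and linear modes both give $x_\sigma=0$ and the list $(0,0,1)$. They still receive different ranks, 1 and 2, so no perturbation of the input is needed. □

**Remark IV.3 (Equilibrium candidates and orthants).** The points $\mathbf x_{\boldsymbol\sigma}$ are the *equilibrium candidates* of [1]. Suppose that $\mathbf I-\mathbf W\in\mathcal P$ and all $m_i=\infty$, and let $\mathbf q_{\boldsymbol\sigma}=(2\boldsymbol\Sigma-\mathbf I)(\mathbf W\mathbf x_{\boldsymbol\sigma}+\mathbf d)$. Component $i$ of this vector is the chosen entry of list $i$ minus the other entry. It is therefore nonpositive if $r_i(\boldsymbol\sigma)=1$ and nonnegative if $r_i(\boldsymbol\sigma)=2$. So $\mathbf r$ matches the $2^n$ modes with the $2^n$ closed orthants, with each $\mathbf q_{\boldsymbol\sigma}$ lying in the orthant assigned to it. This correspondence is offered in [1, Sec. IV-B] as an explanation of EUE, on the basis of a block-matrix computation in the appendix. The proof above establishes it without that computation. □

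**Remark IV.4 (Comparison with the literature).** The proofs known to us differ mainly in how they obtain existence.

1. *Topological proofs.* The secant argument combined with Brouwer's theorem, as in [10], is brief because the fixed point theorem carries the whole existence question. Unbounded nodes require a further argument, since the state space is then not compact. Our proof uses no limits or compactness. It holds verbatim over any ordered field, including $\mathbb Q$, where Brouwer's theorem fails.

2. *The textbook LCP proof.* The route in [6] passes through the sign-reversal characterization of P-matrices, a theorem of the alternative, the Frank–Wolfe theorem, and the Karush–Kuhn–Tucker conditions. It addresses the unbounded case.

3. *Constructive proofs.* Sign-flipping arguments such as that of [7] are elementary, but they need a pivot rule and a termination proof, and they are formulated for two affine pieces per node. Here there is no algorithm to analyze, and a third piece adds no work.

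4. *Combinatorial proofs.* For unbounded networks without ties, $\mathbf r$ is the outmap of [12], [13] up to relabeling, so its bijectivity is known. With three pieces, it plays the role of the refined index of [14]. In [13], [14], bijectivity is derived from the existence of a unique sink in every face or subgrid. In [16], the uniqueness needed for the count is proved by induction under a general position hypothesis. Here the required injectivity follows from the same subtraction that is needed anyway for uniqueness of the equilibrium. □

## V. Conclusions

We have proved the P-matrix criterion for EUE in linear-threshold networks with constant inputs from one determinant lemma and a count. Every mode yields a candidate, no two modes share a rank vector, and there are as many rank vectors as modes. Some candidate therefore has rank two at every node and is an equilibrium. The argument does not address the stability of that equilibrium, and, since it ranges over all modes, it does not provide an efficient way to compute it.

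## References

[1] E. Nozari and J. Cortés, "Hierarchical selective recruitment in linear-threshold brain networks, Part I: Single-layer dynamics and selective inhibition," *IEEE Trans. Autom. Control*, vol. 66, 2021. arXiv:1809.01674.

[2] K. P. Hadeler and D. Kuhn, "Stationary states of the Hartline–Ratliff model," *Biol. Cybern.*, vol. 56, 1987.

[3] D. Kuhn and R. Löwen, "Piecewise affine bijections of $\mathbb R^n$, and the equation $Sx^+-Tx^-=y$," *Linear Algebra Appl.*, vol. 96, 1987.

[4] H. Samelson, R. M. Thrall, and O. Wesler, "A partition theorem for Euclidean $n$-space," *Proc. Amer. Math. Soc.*, vol. 9, 1958.

[5] K. G. Murty, "On the number of solutions to the complementarity problem and spanning properties of complementary cones," *Linear Algebra Appl.*, vol. 5, 1972.

[6] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.

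[7] J. Rohn, "Systems of linear interval equations," *Linear Algebra Appl.*, vol. 126, 1989.

[8] I. W. Sandberg and A. N. Willson, Jr., "Some theorems on properties of DC equations of nonlinear networks," *Bell Syst. Tech. J.*, vol. 48, 1969.

[9] M. Forti and A. Tesi, "New conditions for global stability of neural networks with application to linear and quadratic programming problems," *IEEE Trans. Circuits Syst. I*, vol. 42, 1995.

[10] W. Retnaraj, S. Betteti, A. Davydov, F. Bullo, and J. Cortés, "Timescale limits of linear-threshold networks," arXiv:2604.16710, 2026.

[11] L. Zaccarian and A. R. Teel, "A common framework for anti-windup, bumpless transfer and reliable designs," *Automatica*, vol. 38, 2002.

[12] A. Stickney and L. Watson, "Digraph models of Bard-type algorithms for the linear complementarity problem," *Math. Oper. Res.*, vol. 3, 1978.

[13] T. Szabó and E. Welzl, "Unique sink orientations of cubes," in *Proc. 42nd IEEE Symp. Foundations of Computer Science*, 2001.

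[14] B. Gärtner, W. D. Morris, Jr., and L. Rüst, "Unique sink orientations of grids," *Algorithmica*, vol. 51, 2008.

[15] J. Fearnley, S. Gordon, R. Mehta, and R. Savani, "Unique end of potential line," arXiv:1811.03841, 2018.

[16] W. Steiger and J. Zhao, "Generalized ham-sandwich cuts," *Discrete Comput. Geom.*, vol. 44, 2010.

[17] M. Borzechowski, J. Fearnley, S. Gordon, R. Savani, P. Schnider, and S. Weber, "Two choices are enough for P-LCPs, USOs, and colorful tangents," arXiv:2402.07683, 2024.

[18] M. Borzechowski, S. Haslebacher, H. P. Hoang, P. Schnider, and S. Weber, "Splitting sandwiches unevenly via unique sink orientations and rainbow arrangements," arXiv:2602.10795, 2026.
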